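\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\qed}{\hfill$\Box$}

\title{From Order to Dynamics:\\ A Fractional Minimax Rate for Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much more data is needed to learn the dynamics of a stable linear system once its order can be recovered. Let $n$ be the order, $\tau$ the window of the Hankel matrix, and $T_1$ the sample size at which singular value thresholding finds $n$. We give an explicit estimator of the power sums of the poles whose error with $T$ samples decays as $(T_1/T)^{(1-n/\tau)/2}$, with no dependence on any condition number. For single-input systems, a stability-constrained fit recovers a full realization at the same rate. For trajectories that span one window, we prove that the exponent is minimax optimal when $T/T_1$ is superpolynomial and subexponential in $n$. Thresholded Ho-Kalman is exponentially far from this optimum. On some stable systems it finds the correct order, yet returns an exponentially large pole until $T=e^{\Theta(n^2/\tau)}T_1$.
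\end{abstract}

\section{Introduction}

We consider the identification of a linear time-invariant system of unknown order $n$ from an estimate of its Hankel matrix $H_\tau$. Zheng, Jedra and Prouti\`ere \cite{ZJP} proposed the Thresholded Ho-Kalman algorithm for this task, and their guarantees involve two sample sizes. The order is found after $T_1\propto s_n^{-2}(H_\tau)$ samples. The state matrix is estimated after $T_2\propto s_n^{-2}(H_\tau^\rightarrow)$ samples, where $H_\tau^\rightarrow$ is $H_\tau$ without its last block column. The only relation used between the two is $T_2\ge T_1$.

We ask what can be learned between $T_1$ and $T_2$. For unstable systems a gap is to be expected, since a very large pole shows up almost entirely in the last column. For stable systems, one might guess either that a single column makes little difference, or that $T_2$ is a barrier for every algorithm. Both guesses are wrong.

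We introduce {\it Resolvent Continuation}, an estimator that uses the same thresholded SVD as \cite{ZJP}. We show that this SVD determines the resolvent of the state matrix accurately on a fraction $1-n/\tau$ of the unit circle, whatever the system. Stability then allows us to continue the trace of the resolvent analytically. The resulting error is $(T_1/T)^{(1-n/\tau)/2}$ up to polynomial factors, and a minimax lower bound shows that this exponent is the right one.

For example, when $\tau=2n$, we estimate the sum of the poles within $\varepsilon$ from $\mathrm{poly}(n)\,\varepsilon^{-4}T_1$ samples. Thresholded Ho-Kalman can need $e^{cn}T_1$ samples for constant accuracy, and so does any estimator that must also work on unstable systems. For the shortest window, $\tau=n+1$, the optimal sample size for constant accuracy is $\exp(n^{1/2+o(1)})T_1$.

\section{Related work}

The finite-sample guarantees for the Ho-Kalman algorithm in \cite{OO,Lee,ZJP} apply once the estimation error is below $s_n(H_\tau^\rightarrow)$; see \cite{survey} for a survey. Variants of the same realization step are used for systems of unknown order in \cite{SRD,DM}, and under conditioning assumptions in \cite{BLMY}. Sun, Li and Mo \cite{SLM} show that $s_n(H_\tau)$ is itself tiny for systems with many real poles, and derive Cram\'er--Rao bounds for such poles. We hold $s_n(H_\tau)$ fixed and study the difficulty that remains. Subspace methods that enforce stability are classical \cite{Mac,LB}. We know of no earlier result showing that this constraint reduces the sample complexity exponentially, or identifying the exponent $1-n/\tau$.

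Several of our tools are standard. The shift pencil is that of the matrix pencil method \cite{HS}, and the function $1-c(z)$ in Appendix \ref{app:good} is the MUSIC noise-space correlation \cite{Sch}. The continuation step is a Carleman--Goluzin--Krylov formula \cite{Aiz}, a device also used for band-limited frequency response data \cite{Par}. Fractional exponents are typical of analytic continuation \cite{Tre}. In those problems the set where the function is known is given in advance, whereas here it depends on the unknown system. Our lower bounds use the inversion of Hankel matrices by B\'ezoutians \cite{HR}. The bound on $T_2/T_1$ in Theorem \ref{thm:hk}(a) is an application of Hal\'asz's construction \cite{Tur,Erd}.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_i(M)$ for the $i$-th largest singular value of $M$, and $M^\dagger$ for its pseudoinverse. Discarding the singular values below $\xi$ gives $M(\xi)$. Deleting the last or first block column gives $M^\rightarrow$ or $M^\leftarrow$, respectively. The unit circle $\T$ carries the uniform probability measure $\mu$. A polynomial is identified with its coefficient vector, and $\|\cdot\|_\infty$ is its maximum modulus on $\T$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

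\subsection{Model and Assumptions}

We use the model of \cite{ZJP}:
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0,$$
with independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{d_u})$ and noise $z_t\sim\mathcal N(0,\sigma_z^2I_{d_y})$. The system is real and minimal of order $n\ge1$. We call it {\it stable} if the spectral radius of $A$ is at most one. The stable systems in our lower bounds have spectral radius strictly below one. Fix $\tau\ge n+1$ and put
$$H_\tau=(CA^{i+j}B)_{0\le i,j<\tau},\qquad \kappa=n/\tau .$$
We work in {\it normal coordinates}, in which $Q=(B,AB,\dots,A^{\tau-1}B)$ has orthonormal rows. They are unique up to an orthogonal transformation. We have $Q^\leftarrow=AQ^\rightarrow$ and $H_\tau=OQ$, where $s_n(O)=s_n(H_\tau)$.

Our upper bounds are deterministic. They concern an estimate $\hat H_\tau=H_\tau+Z$ and a threshold $\xi>0$ such that
\begin{equation}\label{eq:event}
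2\|Z\|\le\xi\le\tfrac23 s_n(H_\tau).
\end{equation}
This is the condition for order recovery in \cite{ZJP}, for one or many trajectories. With the thresholds used there, $\xi/s_n(H_\tau)\asymp\sqrt{T_1/T}$.

Our lower bounds concern the multiple trajectory setting of \cite{ZJP}. There are $T'$ trajectories with $2\tau-1$ inputs each, and $T=(2\tau-1)T'$. Regressing $y_{2\tau}$ on the inputs gives an estimate $\hat G$ of $G=(CB,\dots,CA^{2\tau-2}B)$, whose Hankel matrix is $\hat H_\tau$. Let $\sigma=\sigma_z/(\sigma_u\sqrt{T'})$, and assume that $T'$ exceeds a large constant times $\tau d_u+\log(1/\delta)$. Given the inputs, $\hat G-G$ is a centered Gaussian vector. With probability $1-\delta/2$ its covariance lies between $\sigma^2I/2$ and $2\sigma^2I$. Since $\|Z\|\le\sqrt\tau\|\hat G-G\|_F$, the threshold
\begin{equation}\label{eq:xi}
\xi=C_1\sigma\sqrt{\tau(\tau d_ud_y+\log(1/\delta))}
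\end{equation}
satisfies $2\|Z\|\le\xi$ with probability $1-\delta$, for a universal $C_1$. This crude choice suffices because we do not optimize polynomial factors.

\subsection{Thresholded Ho-Kalman}

Under (\ref{eq:event}), Weyl's inequality gives $\rank\hat H_\tau(\xi)=n$ and $s_n(\hat H_\tau)\ge\frac23s_n(H_\tau)$. Write the compact SVD as $\hat H_\tau(\xi)=\hat U\hat S\hat Q$, and let $P=Q^\top Q$. Then $\hat Q(I-P)=\hat S^{-1}\hat U^\top Z(I-P)$. Two matrices with orthonormal rows and largest principal angle $\vartheta$ can be aligned to within $\sqrt2\sin\vartheta$. Hence, in suitable normal coordinates,
\begin{equation}\label{eq:sub}
\|\hat Q-Q\|\le\frac{\xi}{s_n(\hat H_\tau)}\le\frac{3\xi}{2s_n(H_\tau)}.
\end{equation}

Thresholded Ho-Kalman computes a balanced full-rank factorization $\hat H_\tau(\xi)^\rightarrow=O_1Q_1$ and returns $\hat A=O_1^\dagger\hat H_\tau(\xi)^\leftarrow Q_1^\dagger$. If $\hat Q^\rightarrow$ has rank $n$, then $O_1=\hat U\hat SM$ and $Q_1=M^{-1}\hat Q^\rightarrow$ for an invertible $M$, so
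\begin{equation}\label{eq:hk}
M\hat AM^{-1}=\hat Q^\leftarrow(\hat Q^\rightarrow)^\dagger .
\end{equation}
The inversion of $\hat Q^\rightarrow$ is responsible for the ratio $T_2/T_1=s_n^2(H_\tau)/s_n^2(H_\tau^\rightarrow)$.

\section{Frequencies resolved by the Hankel matrix}

In this section we replace $Q^\rightarrow$ by the pencil
$$D(z)=zQ^\rightarrow-Q^\leftarrow=(zI-A)Q^\rightarrow .$$
Although $Q^\rightarrow$ can be exponentially ill conditioned, $D(z)$ is well conditioned on a large part of the circle. Let $\mu_\gamma=\mu\{z\in\T:s_n(D(z))\ge\gamma\}$.

\begin{lemma}\label{lem:good}
For every system and every $0<\gamma\le\tau^{-3/2}$, we have $\mu_\gamma\ge1-n/\tau$. If $d_u=1$, then also
$$\mu_\gamma\ge\min\Big(\frac14,\ \frac{1}{8\pi\tau}\log\frac1{\tau^3\gamma^2}\Big).$$
\end{lemma}

These frequencies can be found from the data. For $\gamma\in(0,1]$ and a matrix $\hat Q$ with $\hat n$ rows, define
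\begin{equation}\label{eq:G}
r=1+\gamma/4,\qquad \hat D(z)=z\hat Q^\rightarrow-\hat Q^\leftarrow,\qquad
\G=\{x\in\T:s_{\hat n}(\hat D(r/x))\ge\gamma/2\}.
\end{equation}

\begin{lemma}\label{lem:res}
Let the system be stable, and let $\|\hat Q-Q\|\le\eta\gamma^2$ with $\eta\le1/12$. Then $\mu(\G)\ge\mu_\gamma$, and for $x\in\G$ and $z=r/x$,
$$\|\hat Q^\rightarrow\hat D(z)^\dagger-(zI-A)^{-1}\|\le26\eta .$$
\end{lemma}

Outside $\G$ the resolvent can be exponentially large. Its trace, however, is a sum of $n$ terms $1/(z-\lambda_i)$ with $|\lambda_i|\le1<|z|$, and so it stays polynomially bounded. This is where stability enters.

\section{Learning the dynamics of a stable system}

\subsection{Power sums of the poles}

We first estimate the similarity invariants $\tr A^j$. Up to the factors $r^{-j}$, they are the Taylor coefficients of
\begin{equation}\label{eq:f}
f(x)=\sum_{j\ge1}r^{-j}\tr(A^j)\,x^{j-1}=\sum_{i=1}^n\frac{\lambda_i}{r-\lambda_ix}
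=\frac{z\tr(zI-A)^{-1}-n}{x},\qquad z=\frac rx,
\end{equation}
where $\lambda_1,\dots,\lambda_n$ are the poles. Algorithm \ref{alg} evaluates Cauchy's formula on $\G$ only. An analytic weight $W$ suppresses the rest of the circle.

\begin{algorithm}[H]
\caption{Resolvent Continuation}\label{alg}
\begin{algorithmic}
\State \textbf{Input} Estimate $\hat H_\tau$, threshold $\xi$, level $\gamma\in(0,1]$, index $j\ge1$
\State $\hat n\leftarrow\rank\hat H_\tau(\xi)$, \quad $\hat Q\leftarrow$ its right singular vectors, as rows
\State $r,\hat D,\G\leftarrow$ as in (\ref{eq:G}), \quad $\eta\leftarrow\xi/(\gamma^2s_{\hat n}(\hat H_\tau))$
\State $\hat f(x)\leftarrow x^{-1}\big(z\tr(\hat Q^\rightarrow\hat D(z)^\dagger)-\hat n\big)$ for $x\in\G$, where $z=r/x$
\State $W(x)\leftarrow\exp\big(\log\eta\int_{\T\setminus\G}\frac{\zeta+x}{\zeta-x}\,d\mu(\zeta)\big)$ for $|x|<1$, extended by its boundary values
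\State $S_j\leftarrow$ Taylor polynomial of degree $j-1$ of $1/W$ at $0$
\State \textbf{return} $\hat n$ and $\hat M_j=r^j\int_\G x^{1-j}\,W S_j\hat f\,d\mu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the system be stable, with any $d_u$ and $d_y$. Suppose that (\ref{eq:event}) holds and that $\eta\le1/12$. Then $\hat n=n$ and, for all $j\ge1$,
$$|\hat M_j-\tr A^j|\lesssim n\,r^j\log(2/\gamma)\;\eta^{\mu_\gamma}\exp\sqrt{8(j-1)(1-\mu_\gamma)\log(1/\eta)} .$$
In particular, if $\gamma=\tau^{-3/2}$ and $2\|Z\|\le\xi\le s_n(H_\tau)/(18\tau^3)$, then
\begin{equation}\label{eq:main}
|\hat M_1-\tr A|\lesssim n\log\tau\,\Big(\frac{\tau^3\xi}{s_n(H_\tau)}\Big)^{1-n/\tau}.
\end{equation}
\end{theorem}

For fixed $j$ the exponential factor is $\eta^{-o(1)}$, so every power sum is estimated with the exponent $1-n/\tau$. Neither $s_n(H_\tau^\rightarrow)$ nor $\|H_\tau\|$ appears in the bound, whereas both appear in \cite{OO,ZJP}. The algorithm involves no optimization over systems.

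\subsection{A full realization}

With one input, the same exponent holds for the matrices $(A,B,C)$, provided that we fit a stable model.

\begin{theorem}\label{thm:real}
Let the system be stable with $d_u=1$. Suppose that $2\|Z\|\le\xi$ and that
$$\varepsilon:=\tau^7\big(\xi/s_n(H_\tau)\big)^{1-n/\tau}$$
is below a small universal constant. Let $(\tilde A,\tilde B,\tilde C)$ be any stable minimal system of order $\rank\hat H_\tau(\xi)$ whose Hankel matrix is within $\xi/2$ of $\hat H_\tau$. Then, in suitable normal coordinates,
$$\|\tilde A-A\|\lesssim\varepsilon(1+\|A\|),\qquad
\|\tilde B-B\|\le\frac{2\xi}{s_n(H_\tau)},\qquad
\|\tilde C-C\|\le\xi+\frac{2\xi\|C\|}{s_n(H_\tau)} .$$
\end{theorem}

Such a fit exists, because the true system is one. Finding it is a nonconvex problem, and we make no claim about its computational cost. Single-output systems are covered by transposition.

\section{Fundamental limits}

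\subsection{A minimax lower bound}

Consider the multiple trajectory setting with $d_u=d_y=1$ and $\delta=1/20$. For $s>0$, define the noise-to-signal ratio
$$\nu=\frac{\sigma_z}{\sigma_u\,s\sqrt T}.$$
The threshold (\ref{eq:xi}) satisfies $\xi\asymp\tau^{3/2}\nu s$. When $s=s_n(H_\tau)$, we have $\nu^2=T_1/T$ up to a polynomial in $\tau$.

Let $\mathcal R$ be the infimum of the accuracies to which $\tr A$ can be estimated with probability $2/3$, uniformly over stable systems of order $n$ with $s_n(H_\tau)\ge s$. The estimator knows $n$ and $s$ and sees all the outputs $y_1,\dots,y_{2\tau}$ of each trajectory. For universal constants $c_0$ and $C_0$, fixed in Appendix \ref{app:family}, we call $L$ {\it admissible} if $4\kappa^{-1}\log\tau\le L\le c_0n$, and we set
$$\Delta=C_0\frac L\tau\log\Big(2+\frac nL\Big).$$
The constants are such that $\Delta\le\kappa/2$.

\begin{theorem}\label{thm:lower}
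{\it (a) Stable systems.} For every admissible $L$,
$$\mathcal R\gtrsim L\Delta\,e^{(\kappa-\Delta)L}\min\big(e^{-L},\nu/\tau^2\big).$$
{\it (b) Without stability.} Suppose that $c_0n$ is admissible and that $\nu\ge\tau^2e^{-c_0n^2/(2\tau)}$. If unstable systems are added to the class, the minimax accuracy is $\gtrsim n^2/\tau$.

Both bounds remain true for adaptively chosen inputs of expected total energy at most $T\sigma_u^2$.
\end{theorem}

\begin{corollary}\label{cor}
{\it (a) The minimax rate.} If $L=\log(\tau^2/\nu)$ is admissible and at most $\sqrt\tau$, then
$$\tau^{-O(1)}\,\nu^{1-n/\tau}\le\mathcal R\le\tau^{O(1)}\,\nu^{1-n/\tau}.$$
If $n\to\infty$ with $n/\tau$ bounded away from $0$ and $\log\tau\ll\log(1/\nu)\ll\tau$, then $\mathcal R=\nu^{1-n/\tau+o(1)}$.\\
{\it (b) The shortest window.} Let $\tau=n+1$, fix a sufficiently small accuracy, and let $n$ be large. Then $\log(1/\nu)\gtrsim\sqrt{n/\log n}$ is necessary to reach this accuracy, and $\log(1/\nu)\ge C_2\sqrt{n\log n}$ is sufficient, for a universal $C_2$.
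\end{corollary}

The model is parametric, so the error must eventually become proportional to $\nu$. Corollary \ref{cor} shows that, for $\tau\asymp n$, this regime begins only when $\nu$ is exponentially small in $n$.

\subsection{The sample size needed by Thresholded Ho-Kalman}

The next result shows that the wait until $T_2$ is a property of the algorithm itself, and determines its worst-case length.

\begin{theorem}\label{thm:hk}
{\it (a) Upper bound.} Every stable system, with any $d_u$ and $d_y$, satisfies $T_2\le e^{8n^2/\tau}T_1$. If $2\|Z\|\le\xi\le\frac13e^{-4n^2/\tau}s_n(H_\tau)$, the output of Thresholded Ho-Kalman satisfies
$$|\tr\hat A-\tr A|\lesssim n\,e^{8n^2/\tau}\,\xi/s_n(H_\tau).$$
{\it (b) Lower bound.} Let $K=e^{c_0n^2/(10\tau)}$ and suppose that $K\ge\tau^5$. For every $s>0$ there is a stable single-input single-output system of order $n$ with $s_n(H_\tau)=s$ and the following property. Whenever $K^{-1}\le\nu\le\tau^{-5}$, with probability at least $0.9$, Thresholded Ho-Kalman with threshold (\ref{eq:xi}) returns the order $n$ and a matrix $\hat A$ with $|\tr\hat A|\ge K/2$.
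\end{theorem}

In (b), the returned model has a pole of modulus at least $K/(2n)$. For $\tau=2n$ and $\nu=K^{-1}$, its error on $\tr A$ is exponentially large in $n$. On the same data, the error of Algorithm \ref{alg} is exponentially small.

\section{Conclusion}

We determined the cost of passing from the order of a stable system to the sum of its poles. The minimax error scales with the power $1-n/\tau$ of the noise level, and an explicit estimator attains this exponent. Stability saves an exponential number of samples, and the Ho-Kalman realization step does not use it. Our lower bounds concern trajectories that span one window and do not cover a single long trajectory. The constants and polynomial factors are not optimized, so the separations are statements about large $n$. We leave open whether the stable fit of Theorem \ref{thm:real} can be computed efficiently, and whether that theorem holds when there are several inputs and several outputs.

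\begin{thebibliography}{99}\small
\bibitem{Aiz} L. Aizenberg. {\it Carleman's Formulas in Complex Analysis}. Kluwer, 1993.
\bibitem{BLMY} A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. arXiv:2301.09519.
\bibitem{BE} P. Borwein, T. Erd\'elyi. {\it Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{DM} B. Djehiche, O. Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625.
\bibitem{Erd} T. Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315.
\bibitem{HR} G. Heinig, K. Rost. {\it Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.
\bibitem{HS} Y. Hua, T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. {\it IEEE Trans. Acoust. Speech Signal Process.} 38, 1990.
\bibitem{LB} S. L. Lacy, D. S. Bernstein. Subspace identification with guaranteed stability using constrained optimization. {\it IEEE Trans. Automat. Control} 48, 2003.
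\bibitem{Lee} H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006.
\bibitem{Mac} J. M. Maciejowski. Guaranteed stability with subspace methods. {\it Systems Control Lett.} 26, 1995.
\bibitem{OO} S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722.
\bibitem{Par} J. R. Partington. {\it Interpolation, Identification, and Sampling}. Oxford University Press, 1997.
\bibitem{SRD} T. Sarkar, A. Rakhlin, M. A. Dahleh. Finite time LTI system identification. {\it J. Mach. Learn. Res.} 22, 2021.
\bibitem{Sch} R. O. Schmidt. Multiple emitter location and signal parameter estimation. {\it IEEE Trans. Antennas Propag.} 34, 1986.
\bibitem{SLM} S. Sun, J. Li, Y. Mo. Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790.
\bibitem{Tre} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. {\it BIT} 60, 2020.
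\bibitem{survey} A. Tsiamis, I. Ziemann, N. Matni, G. J. Pappas. Statistical learning theory for control: a finite sample perspective. arXiv:2209.05423.
\bibitem{Tur} P. Tur\'an. {\it On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem{ZJP} F. Zheng, Y. Jedra, A. Prouti\`ere. Minimal order recovery through rank-adaptive identification. arXiv:2506.08720.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $N=\tau-1$, $H=H_\tau$, and coordinates are indexed from $0$.

\subsection{Proof of Lemma \ref{lem:good}}\label{app:good}

For $z\in\T$, let $P_z$ be the orthogonal projection onto $\mathcal E_z=\{(v,zv,\dots,z^Nv):v\in\mathbb C^{d_u}\}$, and put $c(z)=\|P_zP\|^2$. Take a unit vector $w\in\mathbb C^n$ and let $h=w^*Q=(h_0,\dots,h_N)$. This is a unit vector in the row space of $Q$, and $w^*D(z)=(zh_t-h_{t+1})_{t<N}$. Telescoping and Cauchy--Schwarz give $\|h_t-z^th_0\|^2\le t\|w^*D(z)\|^2$. Thus $1-c(z)\le\mathrm{dist}(h,\mathcal E_z)^2\le\tau^2\|w^*D(z)\|^2$, and so
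\begin{equation}\label{eq:music}
s_n(D(z))^2\ge(1-c(z))/\tau^2 .
\end{equation}

As $\zeta$ ranges over the $\tau$-th roots of unity, the spaces $\mathcal E_{z\zeta}$ form an orthogonal decomposition of $\mathbb C^{\tau d_u}$. Therefore $\sum_\zeta c(z\zeta)\le\sum_\zeta\|P_{z\zeta}P\|_F^2=n$. At most $n$ of these $\tau$ terms exceed $n/(n+1)$. At the other points, (\ref{eq:music}) gives $s_n(D)^2\ge\tau^{-2}(n+1)^{-1}\ge\tau^{-3}$. Averaging over $z$ proves the first claim.

If $d_u=1$, then $1-c$ is a nonnegative trigonometric polynomial of degree at most $N$, with mean $1-n/\tau\ge1/\tau$. We use the Remez inequality \cite[Section 5.1]{BE}: a real trigonometric polynomial of degree at most $N$, bounded by $1$ outside a subset of $[-\pi,\pi)$ of length $\ell\le\pi/2$, is bounded by $e^{4N\ell}$ everywhere. By (\ref{eq:music}), it applies to $(1-c)/(\tau\gamma)^2$ with $\ell=2\pi\mu_\gamma$, unless $\mu_\gamma>1/4$. It yields $\tau^{-3}\gamma^{-2}\le e^{8\pi\tau\mu_\gamma}$.\qed

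\subsection{Proof of Lemma \ref{lem:res}}

For $x\in\T$ and $z=r/x$, we have $\|\hat D(z)-D(z)\|\le3\eta\gamma^2\le\gamma/4$ and $\|D(z)-D(1/x)\|\le\gamma/4$. Hence $s_n(D(1/x))\ge\gamma$ implies $x\in\G$, and so $\mu(\G)\ge\mu_\gamma$.

Let $x\in\G$ and $R=(zI-A)^{-1}$. Then $s_n(D(z))\ge\gamma/4$ and $RD(z)=Q^\rightarrow$, so $\|R\|\le4/\gamma$. Since $\hat D\hat D^\dagger=I$,
$$\hat Q^\rightarrow\hat D^\dagger-R=\big(\hat Q^\rightarrow-Q^\rightarrow-R(\hat D-D)\big)\hat D^\dagger .$$
Its norm is at most $(\eta\gamma^2+12\eta\gamma)\cdot2/\gamma\le26\eta$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

By (\ref{eq:sub}), Lemma \ref{lem:res} applies. It gives $|\hat f-f|\le26rn\eta\le33n\eta$ on $\G$, and $\beta:=1-\mu(\G)\le1-\mu_\gamma$. By (\ref{eq:f}) and stability, $f$ is analytic on the closed unit disk, and
$$\int|f|\,d\mu\le n\max_{|\lambda|\le1}\int\frac{d\mu(x)}{|r-\lambda x|}\lesssim n\log(2/\gamma).$$
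The function $W$ is bounded and analytic in the disk. Almost everywhere on $\T$, its modulus is $1$ on $\G$ and $\eta$ off $\G$. Since $WS_j=1+O(x^j)$, Cauchy's formula gives $\tr A^j=r^j\int_\T x^{1-j}WS_jf\,d\mu$. Consequently,
$$|\hat M_j-\tr A^j|\le r^j\|S_j\|_\infty\Big(33n\eta+\eta\int|f|\,d\mu\Big).$$

Let $\Lambda=\log(1/\eta)$. The expansion $\frac{\zeta+x}{\zeta-x}=1+2\sum_{k\ge1}(x/\zeta)^k$ shows that the Taylor coefficients of $1/W$ are dominated in modulus by those of $\eta^{-\beta}\exp(2\beta\Lambda x/(1-x))$. Evaluating this majorant at $x=1/(1+t)$ gives, for every $t>0$,
$$\|S_j\|_\infty\le\eta^{-\beta}(1+t)^{j-1}e^{2\beta\Lambda/t}\le\eta^{-\beta}e^{(j-1)t+2\beta\Lambda/t}.$$
The infimum over $t$ is $\eta^{-\beta}\exp\sqrt{8(j-1)\beta\Lambda}$, which increases with $\beta$. This proves the first bound. Inequality (\ref{eq:main}) follows from Lemma \ref{lem:good} and $\eta\le\frac32\tau^3\xi/s_n(H)\le1/12$.\qed

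\subsection{Proof of Theorem \ref{thm:real}}

The hypothesis gives $\xi/s_n(H)\le\varepsilon\tau^{-7}$. Thus (\ref{eq:event}) holds and the fit has order $n$. Mark its matrices with a tilde. From $\|\tilde H-H\|\le\xi$ and $Q(I-\tilde P)=O^\dagger(H-\tilde H)(I-\tilde P)$, we get $\|\tilde Q-Q\|\le\sqrt2\xi/s_n(H)$ after alignment. This bounds $\tilde B-B$. The first block row of
$$\tilde O-O=(\tilde H-H)\tilde Q^\top+O(Q\tilde Q^\top-I)$$
bounds $\tilde C-C$.

Apply Lemma \ref{lem:res} to $\tilde Q$, with $\gamma=\tau^{-3/2}$ and $\eta=\sqrt2\tau^3\xi/s_n(H)$. On $\G$, the matrix $\tilde Q^\rightarrow\tilde D^\dagger$ is exactly the resolvent of $\tilde A$.

\medskip\noindent{\it Step 1: the determinants agree at one point of $\G$.}
Let $h(x)=\log\det(rI-xA)-\log\det(rI-x\tilde A)$, with $h(0)=0$. It is analytic on the closed disk, and $h'=\tilde f-f$. We have $|h'|\le33n\eta$ on $\G$ and $|h'|\le8n/\gamma$ on the disk. Let $U$ be the Poisson integral of $1_\G$. Subharmonicity of $\log|h'|$ gives
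$$|h'(x)|\le(33n/\gamma)\,\eta^{U(x)},\qquad U(0)\ge1-\kappa .$$
Put $\ell=(66n/\gamma)\eta^{1-\kappa}$, and let $\Omega$ be the component of $\{|x|<1:|h'(x)|<\ell\}$ that contains $0$.

The boundary of $\Omega$ meets the closed set $\G$. Otherwise $U$ would tend to $0$ at the points of $\partial\Omega\cap\T$. At the other boundary points $|h'|=\ell$, so $U\le1-\kappa-\log2/\log(1/\eta)$. The maximum principle would then give $U(0)<1-\kappa$.

Pick $x_0\in\partial\Omega\cap\G$. By the maximum principle $\Omega$ is simply connected, so $\partial\Omega$ is connected. It lies in the union of $\T$ and the curve $|h'|=\ell$, which is algebraic of degree at most $4n$. By Crofton's formula it has length $O(n)$. We can therefore join $0$ to $x_0$ by a segment followed by a path in $\partial\Omega$, with total length $O(n)$ and with $|h'|\le\ell$ throughout. Hence $|h(x_0)|\lesssim n\ell\lesssim\varepsilon$.

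\medskip\noindent{\it Step 2: the adjugates agree.}
Let $z=r/x_0$, and let $R$ and $\tilde R$ be the two resolvents at $z$. Then $\|\tilde R-R\|\le26\eta$ and $\det\tilde R=e^{h(x_0)}\det R$. In normal coordinates,
$$AA^\top=I-BB^\top+(A^\tau B)(A^\tau B)^\top .$$
Since $d_u=1$, at most one singular value of $A$ exceeds $1$. Hence $s_i(R)\ge1/3$ for $i<n$. For complex $t$ with $|t|\le1/(78n\eta)$, it follows that
$$\|\adj(R+t(\tilde R-R))\|\le\prod_{i<n}\Big(s_i(R)+\frac1{3n}\Big)\le e\,\|\adj R\| .$$
The Schwarz lemma at $t=1$ gives $\|\adj\tilde R-\adj R\|\lesssim n\eta\|\adj R\|$. Finally, $zI-A=\adj R/\det R$ and $zI-\tilde A=e^{-h(x_0)}\adj\tilde R/\det R$. Therefore $\|\tilde A-A\|\lesssim\varepsilon\|zI-A\|$.\qed

\subsection{A family of hard systems}\label{app:family}

Fix an admissible $L$, and put $\kappa'=\kappa-\Delta$ and $m=\tau-n$. We choose $C_0$ large, and then $c_0$ so small that $\Delta\le\kappa/2$. Since $\log\tau\le c_0\tau$, a small $c_0$ also makes $\tau$ larger than any given constant. Note that $L\Delta\ge1/\tau$ and $e^{\kappa'L}\ge\tau^2$. Let $c_1=10^{-4}$.

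\begin{lemma}\label{lem:poly}
There is a real polynomial $a$ of degree at most $\tau/2$ with $a(1)\ge1$,
$$e^{-L}\le a(0)\le\sqrt2\,e^{-\kappa'L},\qquad L\Delta/2\le b:=a'(0)/a(0)\le2L,$$
such that, for real $|\alpha|\le c_1$, the polynomials
$$F_\alpha(z)=z^\tau a(1/z)-(1-c_1)a(z)+\alpha z^\tau$$
have the following properties.

(i) $\|F_\alpha\|_\infty\le3$. If $|\alpha|<c_1e^{-L}$, then $F_\alpha$ has $\tau$ zeros in the open unit disk.

(ii) There are $m$ disjoint disks of radius $1/(32\tau)$, centered on $\T$ and independent of $\alpha$, whose union is invariant under conjugation. Each contains exactly one zero $\zeta_j(\alpha)$ of $F_\alpha$, counted with multiplicity, and $|F_\alpha|\ge1/256$ on its boundary $\Gamma_j$.
\end{lemma}

\noindent{\it Proof. Step 1: the polynomial $a$.}
Let $\omega=8\pi e^3L/\tau$, so that $\omega\le\Delta/2$ for large $C_0$. Let $l=\lfloor\tau/(2\lceil L\rceil)\rfloor\ge\tau/(8L)$. The nonnegative trigonometric polynomial
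$$\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^{2\lceil L\rceil}$$
has degree at most $\tau/2$ and equals $1$ at $\theta=0$. Its mean is therefore at least $1/(\tau+1)$. It is at most $e^{-6L}$ for $\omega\le|\theta|\le\pi$. Dividing by the mean gives a probability kernel $\mathcal K$ with mass at most $e^{-4L}$ outside $[-\omega,\omega]$. Set
$$\theta_0=\pi(1-\kappa')-3\omega\ge\pi(1-\kappa+\Delta/2),\qquad
\chi=e^{-2L}+\mathcal K*1_{\{|\theta|\le\theta_0+2\omega\}} .$$
Then $e^{-2L}\le\chi\le2$, and
$$0\le\log\chi\le e^{-2L}\ \text{ for }|\theta|\le\theta_0+\omega,\qquad
0\le\log\chi+2L\le e^{-2L}\ \text{ for }\pi(1-\kappa')\le|\theta|\le\pi .$$
By the Fej\'er--Riesz theorem, $\chi(\theta)=|a(e^{i\theta})|^2$ for a real polynomial $a$ of degree at most $\tau/2$, with $a(0)>0$ and no zero in the closed disk. In particular $a(1)\ge1$. The bounds on $a(0)$ follow from $\log a(0)=\frac12\int\log\chi\,d\mu$.

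Next, $b=\int\log\chi\,\cos\theta\,d\mu\le2L$. Since $\min(\kappa',1-\kappa')\ge\Delta$, we have $\sin(\pi\kappa')\ge2\Delta$. The two transition arcs have total measure $2\omega/\pi$. Thus
$$b\ge\frac{2L}\pi\sin(\pi\kappa')-\frac{4L\omega}\pi-e^{-2L}\ge\frac{2L\Delta}{\pi}-e^{-2L}\ge\frac{L\Delta}2 .$$
The norm bound in (i) follows from $|a|\le\sqrt2$. The claim on the zeros follows from Rouch\'e's theorem, by comparison with $z^\tau a(1/z)$, because $|a|\ge e^{-L}$ on $\T$.

\medskip\noindent{\it Step 2: counting zeros.}
Let $F^\circ=z^\tau a(1/z)-a(z)$. The function $z^\tau a(1/z)/a(z)$ is a Blaschke product with at least $\tau/2$ zeros at the origin. Its phase $\Phi(\theta)=\tau\theta-2\arg a(e^{i\theta})$ therefore satisfies $\Phi(0)=0$ and $\Phi'\ge\tau/2$. The polynomial $F^\circ$ vanishes at $e^{i\theta}$ when $\Phi(\theta)\in2\pi\mathbb Z$.

The function $2\arg a$ is the harmonic conjugate of $\log\chi$:
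$$2\arg a(e^{i\theta_0})=\mathrm{p.v.}\int\log\chi(\theta)\cot\frac{\theta_0-\theta}2\,d\mu .$$
The arc $|\theta|>\theta_0+\omega$ has length at most $2\pi\kappa$ and lies at distance $\omega$ from $\theta_0$. It contributes $O(L\log(2+\kappa/\omega))$. On the remaining arc, $\log\chi$ is $O(\tau)$-Lipschitz by Bernstein's inequality, and it is bounded by $e^{-2L}\le\tau^{-2}$. We use the first fact within $1/\tau$ of $\theta_0$ and the second elsewhere, and obtain a contribution $O(1)$.

The total is $O(L\log(2+n/L))$, with a constant independent of $C_0$. For large $C_0$ it is at most $\pi\tau\Delta/2$, and so $\Phi(\theta_0)\ge\pi m$. Hence $F^\circ$ vanishes at $1$ and at $\lfloor m/2\rfloor$ or more conjugate pairs in the arc $|\theta|\le\theta_0$. Select $\lfloor m/2\rfloor$ pairs, together with the point $1$ if $m$ is odd.

\medskip\noindent{\it Step 3: isolating them.}
At a selected zero $\zeta$, we have $|(F^\circ)'(\zeta)|=|a(\zeta)|\Phi'\ge\tau/2$. On $|z|\le1+1/\tau$, Bernstein's inequalities give $|(F^\circ)''|\le8\tau^2$ and $|F_\alpha-F^\circ|\le7c_1\le1/256$. Therefore $|F^\circ(z)|\ge\tau|z-\zeta|/4$ for $|z-\zeta|\le1/(16\tau)$. The disks of radius $1/(32\tau)$ around the selected zeros are thus disjoint, and $|F^\circ|\ge1/128$ on their boundaries. Rouch\'e's theorem gives (ii).\qed

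\medskip
The two top coefficients of $F_\alpha$ are $a(0)+\alpha$ and $a'(0)$, and $F_\alpha(0)\ne0$. Let $\alpha\ne-a(0)$, write $F=F_\alpha=\sum_i\phi_iz^i$, and set $\phi_i=0$ for $i<0$. Let $p$ be the real monic polynomial of degree $n$ formed by the zeros of $F$ other than the $\zeta_j(\alpha)$. Let $J(z)=z^\tau+Kz^N$, where $K\ge0$ and $p(-K)\ne0$. Define a system $\Sigma_{\alpha,K}$ by its impulse response
$$g_t=CA^tB=\sum_{\lambda:\,p(\lambda)=0}\ \Res_{z=\lambda}\frac{z^t}{F(z)J(z)} .$$
Its transfer function is the sum of the principal parts of $1/(FJ)$ at the zeros of $p$. Since $p$ is coprime to $FJ/p$, the system is real, has order $n$, and has characteristic polynomial $p$. The kernel of its Hankel matrix $H$ consists of the multiples of $p$ of degree at most $N$.

\begin{lemma}\label{lem:bez}
The Hankel matrix of $\Sigma_{\alpha,K}$ satisfies $H^\dagger=P(X+KY)P$, where
$$X=-(\phi_{i+j-N})_{0\le i,j\le N},\qquad
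Y=\begin{pmatrix}-(\phi_{i+j-N+1})_{0\le i,j<N}&0\\0&\phi_\tau\end{pmatrix}.$$
Moreover $\|X\|,\|Y\|\le3$, so that $s_n(H)\ge1/(3+3K)$.
\end{lemma}

\noindent{\it Proof.}
The matrix $X+KY$ is the coefficient matrix of $(F(z)J(w)-J(z)F(w))/(z-w)$. Entry $(i,j)$ of $H(X+KY)H$ is therefore
$$\frac1{(2\pi \mathrm i)^2}\oint\!\!\oint\frac{z^iw^j}{z-w}\Big(\frac1{J(z)F(w)}-\frac1{F(z)J(w)}\Big)dz\,dw .$$
Both contours consist of small circles around the zeros of $p$, and we take the $z$-circles larger. The second term is analytic in $w$ inside the $w$-circles, so it contributes nothing. Integrating the first term in $z$ leaves $w^{i+j}/(J(w)F(w))$, whose integral is $g_{i+j}$. Thus $H(X+KY)H=H$, and we multiply by $H^\dagger$ on both sides. The norm bounds hold because $|\phi_\tau|$ and the norm of any Hankel section built from the coefficients of $F$ are at most $\|F\|_\infty$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

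We compare $\Sigma_{\alpha,0}$ with $\Sigma_{0,0}$. For $0\le t\le2\tau-2$, the function $z^{t-\tau}/F_\alpha$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Its residue at $0$ depends only on $F_\alpha$ modulo $z^\tau$, and hence not on $\alpha$. By Lemma \ref{lem:poly}(ii),
\begin{equation}\label{eq:close}
|g_t(\alpha)-g_t(0)|=\Big|\sum_{j=1}^m\frac1{2\pi \mathrm i}\oint_{\Gamma_j}\frac{\alpha z^t}{F_\alpha F_0}\,dz\Big|\lesssim|\alpha| .
\end{equation}
On $\Gamma_j$ we have $|F_\alpha/F_0-1|\le256e|\alpha|<1/2$, so
$$\zeta_j(\alpha)-\zeta_j(0)=-\frac1{2\pi \mathrm i}\oint_{\Gamma_j}\log(F_\alpha/F_0)\,dz=O(|\alpha|/\tau).$$
Since $\tr A_\alpha=-a'(0)/(a(0)+\alpha)-\sum_j\zeta_j(\alpha)$, we obtain
\begin{equation}\label{eq:far}
\tr A_\alpha-\tr A_0=\frac{b\,\alpha}{a(0)+\alpha}+O(|\alpha|).
\end{equation}

Multiply both impulse responses by $3s$. By Lemma \ref{lem:bez}, both systems then have $s_n(H)\ge s$. The observations depend only on $g_0,\dots,g_{2\tau-2}$. By the chain rule, Young's convolution inequality and (\ref{eq:close}), the Kullback--Leibler divergence between the two laws of the data is at most
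$$\frac{T\sigma_u^2}{2\sigma_z^2}\Big(3s\sum_{t\le2\tau-2}|g_t(\alpha)-g_t(0)|\Big)^2\lesssim\frac{\tau^2\alpha^2}{\nu^2}.$$
This holds for adaptive inputs as well. If $|\alpha|\le\nu/\tau^2$, Pinsker's inequality bounds the total variation distance by $1/4$. No estimator can then have error below $\frac12|\tr A_\alpha-\tr A_0|$ with probability $2/3$ under both laws.

For (a), take $\alpha=\frac{c_1}2\min(e^{-L},\nu/\tau^2)$. Both systems are stable by Lemma \ref{lem:poly}(i), and $\alpha\le a(0)$. The first term in (\ref{eq:far}) is at least $\alpha L\Delta e^{\kappa'L}/6\ge\alpha\tau/6$, so it dominates the second.

For (b), take $L=c_0n$ and $\alpha=-a(0)/2$. Then $|\alpha|\le e^{-\kappa L/2}\le\min(\tau^{-2},\nu/\tau^2)$. The difference (\ref{eq:far}) equals $-b+O(\tau^{-2})$, and $b\ge L\Delta/2\gtrsim n^2/\tau$.\qed

\subsection{Proof of Corollary \ref{cor}}

(a) If $\xi\le s/(18\tau^3)$, then (\ref{eq:main}) gives $\mathcal R\le\tau^{O(1)}\nu^{1-\kappa}$. Otherwise $\nu\gtrsim\tau^{-9/2}$, and the same bound follows from $\mathcal R\le n$. With $L=\log(\tau^2/\nu)$, Theorem \ref{thm:lower}(a) reads
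$$\mathcal R\gtrsim L\Delta\,e^{-L\Delta}(\nu/\tau^2)^{1-\kappa}.$$
If $L\le\sqrt\tau$, then $1/\tau\le L\Delta\lesssim\log\tau$. In the asymptotic regime, $L$ is eventually admissible, $\Delta\to0$, and $\tau=\nu^{-o(1)}$.

(b) Take $L=\sqrt{n/\log n}$. Then $L\Delta\asymp1$ and $(1-\kappa)L\le1$, so $\mathcal R\gtrsim1$ whenever $\nu\ge\tau^2e^{-L}$.

Conversely, let $\Lambda=\log(s_{\hat n}(\hat H_\tau)/\xi)$, which is at least $\log(1/\nu)-O(\log\tau)$ on the event (\ref{eq:event}). Run Algorithm \ref{alg} with $\gamma=e^{-\Lambda/4}$, so that $\eta=e^{-\Lambda/2}$. The second part of Lemma \ref{lem:good} gives $\mu_\gamma\gtrsim\min(1,\Lambda/\tau)$. By Theorem \ref{thm:upper}, the error is $O\big(n\Lambda\exp(-c\Lambda\min(1,\Lambda/\tau))\big)$ for a universal $c>0$. This tends to zero if $C_2$ is large.\qed

\subsection{Proof of Theorem \ref{thm:hk}}

(a) Hal\'asz's lemma (\cite[Lemma 10.8]{Tur}; see also \cite[Section 1]{Erd}) gives, for each $d\ge1$, a polynomial $h$ of degree at most $d$ with $h(0)=1$, $h(1)=0$ and $\|h\|_\infty\le e^{2/d}$. Take $d=\lfloor N/n\rfloor\ge\tau/(2n)$. The polynomial $z^N\prod_ih(\lambda_i/z)$ is monic of degree $N$, annihilates $A$, and has norm at most $e^{4n^2/\tau}$. It expresses the last block column of $Q$ through the others, so $Q=Q^\rightarrow V$ with $\|V\|\le e^{4n^2/\tau}$. Hence $s_n(Q^\rightarrow)\ge e^{-4n^2/\tau}$ and $\|A\|\le e^{4n^2/\tau}$.

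The bound on $T_2$ follows from $H^\rightarrow=OQ^\rightarrow$. The error bound follows from (\ref{eq:sub}), (\ref{eq:hk}) and
$$\hat Q^\leftarrow(\hat Q^\rightarrow)^\dagger-A=\big((\hat Q-Q)^\leftarrow-A(\hat Q-Q)^\rightarrow\big)(\hat Q^\rightarrow)^\dagger .$$

(b) The value $L=c_0n$ is admissible because $K\ge\tau^5$. We use the stable system $\Sigma_{0,K}$. Rescaling the system and the noise together changes neither $\nu$ nor $\tr\hat A$. We may therefore assume that $s=s_n(H)\ge1/(6K)$. Then $\sigma\asymp\sqrt\tau\,\nu s\gtrsim K^{-2}$. Write $\zeta_j=\zeta_j(0)$, $\Pi=I-P$, and $\phi=(\phi_0,\dots,\phi_N)^\top$.

\medskip\noindent{\it Step 1: the kernel.}
The polynomials $k_j=F/(z-\zeta_j)$ form a basis of the complex kernel of $H$, and $\|k_j\|_\infty\le\|F'\|_\infty\le3\tau$. Every $k$ in the kernel satisfies
\begin{equation}\label{eq:lag}
k=\sum_j\frac{k(\zeta_j)}{F'(\zeta_j)}\,k_j,\qquad\text{where}\quad
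\frac1{|F'(\zeta_j)|}=\Big|\frac1{2\pi \mathrm i}\oint_{\Gamma_j}\frac{dz}F\Big|\le\frac8\tau .
\end{equation}
The two top coefficients of $k_j$ are at most $|\phi_\tau|+|\phi_N|=(1+b)a(0)\lesssim\tau K^{-5}$ in modulus. Also $|k(\zeta_j)|\le\sqrt\tau\|k\|$, because $|\zeta_j|<1$. Hence $|\phi_\tau|$, $|\phi_N|$, $\|\Pi e_N\|$ and $\|\Pi e_{N-1}\|$ are all at most $K^{-4}$.

In Lemma \ref{lem:bez} we have $Xe_N=-\phi$, $Ye_N=\phi_\tau e_N$ and $Ye_{N-1}=-\phi+\phi_Ne_N$. It follows that
\begin{equation}\label{eq:w}
w:=H^\dagger e_N=-P\phi+O(K^{-3}),\qquad\|w\|\le4,\qquad\|H^\dagger(e_{N-1}-Ke_N)\|\le4 .
\end{equation}
In the last bound, the two terms $\pm K\phi$ cancel.

\medskip\noindent{\it Step 2: the noise moves $w$ into the kernel.}
Let $\rho=\max_j\|k_jw\|$, where $k_jw$ is a product of polynomials. Evaluating this product at $\zeta_j$ gives $|w(\zeta_j)|\lesssim\rho/\sqrt\tau$. Evaluating it at $1$ gives $|w(1)|\lesssim\sqrt\tau\rho$, because $|k_j(1)|\ge F(1)/2$ and $F(1)=c_1a(1)\ge c_1$.

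By (\ref{eq:w}), $w+F=\Pi\phi+O(K^{-3})$. Since $F(\zeta_j)=0$, formula (\ref{eq:lag}) applied to $\Pi\phi$ yields $\|w+F\|_\infty\lesssim\sqrt\tau\rho+\tau^{3/2}K^{-3}$. Thus $c_1\le F(1)\lesssim\sqrt\tau\rho+\tau^{3/2}K^{-3}$, and so $\rho\gtrsim\tau^{-1/2}$. Normalizing the real or imaginary part of some $k_j$, we obtain a real unit vector $k\in\ker H$ with $\|kw\|\gtrsim\tau^{-3/2}$.

Since $Z$ is a Hankel matrix, $k^\top Zw=\langle kw,\hat G-G\rangle$. Given the inputs, this is a centered Gaussian variable. Its standard deviation is $\gtrsim\tau^{-3/2}\sigma$ on the covariance event preceding (\ref{eq:xi}). With probability at least $0.9$, we therefore have (\ref{eq:event}) together with
$$\|Z\|\lesssim\tau\sigma,\qquad\|\Pi Zw\|\gtrsim\tau^{-3/2}\sigma .$$
On this event the algorithm returns the order $n$.

\medskip\noindent{\it Step 3: the output.}
Let $\hat\Pi=I-\hat Q^\top\hat Q$, $v=\hat\Pi e_N$ and $v'=\hat\Pi e_{N-1}$. The matrix $\hat H_\tau$ is symmetric, so it commutes with $\hat\Pi$. Weyl's inequality gives $\|\hat H_\tau\hat\Pi\|\le\|Z\|$. Hence $\|\hat\Pi H\|\le2\|Z\|$ and $\|\hat\Pi-\Pi\|=\|\hat\Pi P\|\le2\|Z\|/s$. Using $e_N=Hw+\Pi e_N$ and $\Pi w=0$, we get
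$$v=\hat H_\tau\hat\Pi w-\hat\Pi Zw+O(K^{-4})=-\Pi Zw+O(\|Z\|^2/s+K^{-4}).$$
Here $\|Z\|^2/s\lesssim\tau^{5/2}\nu\sigma\le\tau^{-5/2}\sigma$, so $\|v\|\gtrsim\tau^{-3/2}\sigma$. Likewise, (\ref{eq:w}) gives
$$\|v'-Kv\|\le4\|\hat\Pi H\|+O(K^{-3})\lesssim\tau\sigma .$$
Therefore $\langle v',v\rangle/\|v\|^2=K+O(\tau^{5/2})$.

Let $\hat q_0,\dots,\hat q_N$ be the columns of $\hat Q$. Then $\hat Q^\rightarrow(\hat Q^\rightarrow)^\top=I-\hat q_N\hat q_N^\top$ has the inverse $I+\hat q_N\hat q_N^\top/\|v\|^2$, so (\ref{eq:hk}) applies. Since $\hat Q^\top\hat q_N=e_N-v$ and $v_{N-1}=\langle v',v\rangle$, we find
$$\tr\hat A=\sum_{i<N}\hat q_i^\top\hat q_{i+1}+\frac{\sum_{i<N}v_iv_{i+1}}{\|v\|^2}-\frac{\langle v',v\rangle}{\|v\|^2}.$$
The first two terms are at most $n$ and $1$ in modulus. Hence $\tr\hat A=-K+O(\tau^{5/2})$, and $K\ge\tau^5$ gives $|\tr\hat A|\ge K/2$.\qed

\end{document}
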